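# Simulating Tanh Automata to Arbitrary Precision with Transformers: Logarithmic or Linear Depth at Generic Input Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can simulate any weighted automaton on strings of length $T$ with $O(\log T)$ layers, to arbitrary precision and with a size that does not depend on the precision. We determine when such shortcuts survive if a tanh follows each transition, which turns the automaton into a recurrent neural network. Fix any real weights, and exclude countably many values of the input gain, a scalar multiplying the biases and the initial state. We prove a dichotomy for this same notion of simulation. Either the network reaches polynomially many states and has a polynomial-size shortcut with $O(\log T)$ layers, or it reaches exponentially many and every transformer of subexponential size needs $\Omega(T)$ layers. The lower bound is unconditional. It allows softmax attention, unbounded real weights, and activations built from exp, log and semialgebraic operations. Under Schanuel's conjecture, the dichotomy also holds whenever the weights and the gain are algebraic. We further prove linear lower bounds for almost every GRU and LSTM, and show that a generic one-state tree network needs nearly as many rounds of exponentials as the tree has levels. Our bounds establish a positive error floor but not its size, so they do not apply at a prescribed tolerance.

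## 1 INTRODUCTION

A recurrent model takes $T$ steps to read $T$ symbols, but a transformer can sometimes reproduce its computation with far fewer layers. Liu et al. (2023) found such *shortcuts* for all deterministic finite automata (DFAs). Rizvi et al. (2024) extended them to weighted finite automata (WFAs), whose states are real vectors. One architecture with $O(\log T)$ layers approximates these states to every precision, and only its weights change as the precision increases. For weighted tree automata, their construction uses one layer per level of the tree.

A WFA is a second-order recurrent neural network (RNN) with no activation function (Li et al., 2022). It is therefore natural to ask how far the phenomenon extends: *which nonlinear recurrent networks have shortcuts?* The known obstructions for transformers are either conditional on separations of complexity classes or limited to very small depths. They also concern specially constructed tasks, and so do not tell us whether a given network has a shortcut.

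We answer the question for tanh networks, using the notion of simulation achieved by Rizvi et al. Let $N(T)$ count the distinct states that an $n$-dimensional network reaches on words of a common length, at most $T$, over an alphabet $\Sigma$. We show that for every choice of weights, and all but countably many input gains, a simulator with $P$ parameters and $L$ rounds of exponentials satisfies

$$N(T)\le |\Sigma|^{L+1}\,(21n^2T^2P)^n .$$

Polynomial operations are free in this bound, and a standard transformer layer contains a bounded number of rounds. Up to a polynomial factor, the simulator can therefore do no better than memorize a table of states and run the last $L+1$ steps.

We then show that $N(T)$ grows either polynomially or exponentially, and that polynomial growth yields a shortcut through a WFA. This gives the dichotomy. The contrast with WFAs is sharp, since they have shortcuts however many states they reach. The same method applies to almost every GRU and LSTM, and to a nonlinear tree automaton.

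## 2 PRELIMINARIES

### 2.1 Notation

We write $\Sigma^t$ for the words of length $t$ and $\varepsilon$ for the empty word. Activations act coordinatewise.

Let $\mathbb R_{\exp}$ be the ordered real field with exponentiation, and let $S\subset\mathbb R$ be countable. A point of $\mathbb R^p$ is *generic over $S$* if it lies in no set with empty interior that is definable in $\mathbb R_{\exp}$ with parameters from $S$. We omit $S$ when it is empty. Almost every point is generic over $S$. For $p=1$, there are only countably many exceptions.

### 2.2 Tanh Automata

**Definition 2.1.** A *tanh automaton* of dimension $n$ is a tuple $\mathcal A=\langle\boldsymbol\alpha,\{\mathbf A^\sigma\},\{\mathbf b^\sigma\}\rangle$ with $\boldsymbol\alpha,\mathbf b^\sigma\in\mathbb R^n$ and $\mathbf A^\sigma\in\mathbb R^{n\times n}$ for $\sigma\in\Sigma$. Its states at *gain* $\gamma\in\mathbb R$ are

$$\mathbf h_\varepsilon=\gamma\boldsymbol\alpha,\qquad \mathbf h_{u\sigma}=\tanh(\mathbf A^\sigma\mathbf h_u+\gamma\mathbf b^\sigma).$$

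Its *growth* is $N(T)=\max_{1\le t\le T}|\{\mathbf h_u:u\in\Sigma^t\}|$.

Removing the tanh leaves a WFA, with one extra state for the bias. If $\mathbf A^\sigma$ does not depend on $\sigma$, we obtain an Elman RNN.

**Definition 2.2.** A gain $\gamma$ is *admissible* for $\mathcal A$ in either of two cases:

1. $\gamma$ is generic over the entries of $\mathcal A$;
2. Schanuel's conjecture holds for real numbers, $\gamma\neq0$, and $\gamma$ and the entries of $\mathcal A$ are algebraic.

The conjecture states that $\mathbb Q(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r$ whenever the $a_i$ are linearly independent over $\mathbb Q$. A proof by OpenAI is reported in arXiv:2612.19070. We have not checked that proof, so we keep the conjecture as an explicit hypothesis. It is used only in case 2, which includes all floating-point weights.

### 2.3 Transformers

We view an architecture as a map from its parameters to the list of its outputs on all inputs under consideration.

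**Definition 2.3.** A *model* with $P\ge1$ parameters and *exponential depth* $L$ is a partial map $\Phi:\mathbb R^P\to\mathbb R^m$ of the form

$$\mathbf e_\ell=g_\ell\big(\psi_\ell(\theta,\mathbf e_1,\dots,\mathbf e_{\ell-1})\big)\quad(1\le\ell\le L),\qquad \Phi(\theta)=\psi_{L+1}(\theta,\mathbf e_1,\dots,\mathbf e_L).$$

Each $g_\ell$ is $\exp$ or $\log$. Each $\psi_\ell$ is a semialgebraic map defined over $\mathbb Q$, of any dimension and complexity.

The parameters include weights, token embeddings, positional encodings and any transcendental constants. ReLU, bilinear layers, layer normalization, masking, hard attention and linear recurrences are all semialgebraic, so they cost no depth. Softmax attention costs one round. So does a hidden layer of tanh, sigmoid, SiLU or GELU in its tanh form. Softplus costs two.

Below, a *transformer* is built from these components, with a bounded number of hidden layers in each MLP. A transformer with $\ell$ layers has exponential depth $O(\ell)$, and at most $\ell$ if its MLPs use ReLU or bilinear layers. Our constructions use only softmax attention and tanh MLPs.

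## 3 SIMULATING TANH AUTOMATA OVER SEQUENCES

### 3.1 Simulation Definition

**Definition 3.1.** A model $\Phi$ *simulates* $\mathbf y\in\mathbb R^m$ if, for every $\epsilon>0$, some $\theta$ satisfies $\|\Phi(\theta)-\mathbf y\|<\epsilon$. It simulates a recurrent network *at length $T$* if it simulates the list of state sequences on all words of $\Sigma^T$.

The architecture may depend on the network and on $T$, but not on $\epsilon$. The parameters may diverge as $\epsilon\to0$. Exact simulation is a special case. In these terms, Theorem 2 of Rizvi et al. (2024) says that each WFA is simulated at length $T$ by a transformer with $O(\log T)$ layers and width independent of $T$.

### 3.2 Main Theorems

**Theorem 1.** *Let $\mathcal A$ be a tanh automaton of dimension $n$ with an admissible gain. If a model with $P$ parameters and exponential depth $L$ simulates $\mathcal A$ at length $T$, then*

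$$N(T)\le|\Sigma|^{L+1}(21n^2T^2P)^n.$$

For example, take the single neuron $h_t=\tanh(h_{t-1}+\gamma x_t)$ with $x_t\in\{0,1\}$, $h_0=\gamma$, and an admissible $\gamma\ge1$. Its state determines its input, so $N(T)=2^T$ and

$$L\ge T-1-\log_2(21T^2P).$$

This is sharp up to an additive $O(\log T)$. Indeed, a model can store the states of the first $k$ steps in $2^{k+1}$ parameters and finish in $T-k$ rounds. Under Schanuel's conjecture we may take $\gamma=1$.

**Theorem 2.** *Let $\mathcal A$ be a tanh automaton with an admissible gain. Exactly one of the following holds, with constants depending on $\mathcal A$.*

* *(a) $N(T)\le T^{O(1)}$, and transformers with $O(\log T)$ layers and $T^{O(1)}$ parameters simulate $\mathcal A$ at length $T$.*
* *(b) $N(T)\ge2^{\Omega(T)}$, and transformers with $2^{o(T)}$ parameters need $\Omega(T)$ layers to simulate $\mathcal A$ at length $T$. Moreover, $O(T)$ layers and $O(T)$ parameters suffice.*

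*The alternative is the same for all admissible gains. If the entries of $\mathcal A$ are algebraic, it is decidable which one holds.*

Every DFA gives an instance of (a). Use its transition matrices, zero biases and a one-hot $\boldsymbol\alpha$; then $N(T)\le n$. On the other hand, the two-state counting WFA from the experiments of Rizvi et al. falls under (b) once a tanh is added (Appendix C.2).

The proofs use a derivation $D$ on the real numbers. Informally, $Dy$ records which exponentials $y$ depends on, as a gradient records which neurons an output depends on. We show that a round of exponentials advances these dependencies by only one step, except in $P$ directions supplied by the parameters. To handle diverging weights, we evaluate the model at transseries.

Next, we show that the states of a tanh automaton satisfy no linear relations except those forced by coordinates that vanish or agree up to sign. A DFA can track these coincidences. Large growth then produces many independent chains of dependencies, while small growth lets a WFA compute an index for the state.

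The method also covers gated networks. Their equations are recalled in Appendix D.

**Theorem 3.** *Fix a GRU or an LSTM of any hidden size, with zero initial state, over an alphabet of at least two symbols. For almost every choice of its weights and for every $T$, a model with $P$ parameters that simulates it at length $T$ has exponential depth at least $T-1-\log_2(TP)$.*

## 4 SIMULATING TANH AUTOMATA OVER TREES

### 4.1 Simulation Definition

Consider binary trees whose leaves are labeled $0$, $1$ or $\star$. Define a one-state tree network by

$$\mu(0)=0,\quad\mu(1)=1,\quad\mu(\star)=\gamma,\quad\mu((t_1,t_2))=\tanh(\mu(t_1)+\mu(t_2)).$$

A model simulates $\mu$ on a tree shape if it simulates the list of root values over all labelings of that shape. This asks for less than the values of all subtrees, and the model may depend on the shape.

### 4.2 Results

**Theorem 4.** *Let $\gamma$ be generic. Suppose a model with $P$ parameters and exponential depth $L$ simulates $\mu$ on a shape of height $H\ge1$. Then $L\ge H-1-\log_2(HP)$. If the shape is the complete binary tree, then $L\ge H-2-\sqrt{2\log_2(HP)}$.*

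Evaluating the tree level by level takes $H$ rounds. For polynomial-size transformers, this strategy is therefore optimal up to a constant factor at both extremes. They need $\Omega(T)$ layers on combs with $T$ leaves, and $\Omega(\log T)$ layers on complete trees with $T$ leaves.

## 5 RELATED WORKS

**Transformers and models of computation.** The closest works are Liu et al. (2023) and Rizvi et al. (2024). We use the construction of the latter in Theorem 2(a). Liu et al. show that non-solvable DFAs need unbounded depth unless $\mathsf{TC}^0=\mathsf{NC}^1$. Merrill et al. (2026) construct nonlinear RNNs for $\mathsf P$-complete problems, which excludes polylogarithmic depth unless $\mathsf{NC}=\mathsf P$. Sanford et al. (2024) give conditional logarithmic lower bounds. Chen et al. (2024) give unconditional bounds for decoders of bounded precision, at depths up to order $\log\log T$. These results concern discrete outputs, and ours do not imply them.

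**Parallelizing recurrences.** Kung (1976) used degree growth to limit the parallel evaluation of nonlinear rational recurrences by arithmetic operations. Heo et al. (2026) relate the depth of state-space models to Lie algebra extensions. Gonzalez et al. (2025) show that predictable nonlinear systems can be parallelized at a prescribed tolerance. This is compatible with our results, where the size must stay fixed as the tolerance shrinks.

**Transcendence and networks.** Measuring an expression by its nesting of exponentials goes back to Liouville (see Ritt, 1948). Grigoriev (1994) derived depth bounds for sigmoidal circuits from differential equations, and Yarotsky (2023) studied constraints on fixed-size formulas that survive limits. Our derivation rests on Ax (1971) and Rosenlicht (1976). Applying Ax's theorem to generic real numbers is an idea from Bays et al. (2010) and Kirby (2010). Separating tanh units by their complex poles is familiar from work on identifiability (Fefferman, 1994).

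## 6 CONCLUSION

For simulation to arbitrary precision, a tanh automaton with an admissible gain has a polynomial-size shortcut exactly when it reaches polynomially many states. Otherwise, unrolling it is optimal up to a constant factor.

Several questions remain. We do not estimate the error floor, which can be very small: a contracting network is well approximated from its last few inputs. We do not treat ReLU networks as targets, or simulators that use the error function or trigonometric activations. Finally, our measure of depth makes polynomial operations free, so it says nothing about lower bounds for WFAs themselves.

---

# Supplementary Material

## A Background and Notation

### A.1 Generic Points and Transseries

The structure $\mathbb R_{\exp}$ is o-minimal (Wilkie, 1996). A definable set with empty interior is therefore null, and finite if it lies in $\mathbb R$. This justifies the claims about generic points in Section 2.1. We use two further consequences for a point $w\in\mathbb R^p$ generic over $S$.

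* An $S$-definable analytic function on $\mathbb R^p$ that vanishes at $w$ vanishes identically, because its zero set has interior.
* There are derivations $\partial_1,\dots,\partial_p$ of $\mathbb R$ with $\partial_iS=0$, $\partial_iw_j=\delta_{ij}$, and $\partial_ie^a=e^a\partial_ia$ for all $a$.

For the second, extend $w$ to a basis of $\mathbb R$ for definable closure over $S$. Every real is $f(\beta)$ for an $S$-definable $f$ and a finite tuple $\beta$ from the basis. Since $\beta$ is generic, $f$ is $C^1$ near $\beta$, and any two such expressions agree locally. Differentiating with respect to $w_i$ defines $\partial_i$.

We also use the field $\mathbb T$ of logarithmic-exponential series (van den Dries et al., 1997). It is an elementary extension of $\mathbb R_{\exp}$ contained in a Hahn field $\mathbb H=\mathbb R((\mathfrak M))$, where $\mathfrak M$ is a divisible ordered group of monomials. Each $a\in\mathbb T$ splits as $a_\infty+a_0+a_\prec$, with $a_\infty$ purely infinite, $a_0$ real and $a_\prec$ infinitesimal. We have

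$$\exp a=\mathfrak m(a)\,e^{a_0}\sum_{k\ge0}a_\prec^k/k!,\qquad \mathfrak m(a)=\exp a_\infty\in\mathfrak M.$$

We call $a$ *bounded* if $a_\infty=0$, or equivalently if $\mathfrak m(a)=1$.

### A.2 A Derivation That Records Exponentials

Let $\Omega_{F/C}$ denote the space of Kähler differentials, and put $\omega(a)=de^a/e^a-da$.

**Lemma 1 (Ax).** *Let $\Delta$ be a set of derivations of a field $F\subseteq\mathbb R$, with common kernel $C$. Suppose $a_j,e^{a_j}\in F$ and $\partial e^{a_j}=e^{a_j}\partial a_j$ for all $\partial\in\Delta$. If the $a_j$ are $\mathbb Q$-independent modulo $C$, then the $\omega(a_j)$ are $F$-independent in $\Omega_{F/C}$.*

*Proof.* The Lie derivative along each $\partial\in\Delta$ kills $\omega(a_j)$. Take a shortest relation $\sum r_j\omega(a_j)=0$ with one coefficient equal to $1$. Its Lie derivatives are shorter relations, so all $r_j\in C$.

Write $r_j=\sum_kn_{jk}c_k$, with integers $n_{jk}$ and $\mathbb Q$-independent $c_k\in C$. Put $u_k=\exp\sum_jn_{jk}a_j$. Then $\sum_kc_k\,du_k/u_k=d(\sum_j r_ja_j)$. By Proposition 4 of Rosenlicht (1976), such an identity with $\mathbb Q$-independent $c_k$ forces each $u_k$ to be algebraic over $C$. Thus $\partial u_k=0$ for all $\partial\in\Delta$, and $\sum_jn_{jk}a_j\in C$. This contradicts the independence of the $a_j$. ∎

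For a $\mathbb Q$-subspace $U\subset\mathbb R$, let $V=\mathbb R\otimes_{\mathbb Q}(\mathbb R/U)$, and write $[a]=1\otimes(a+U)$. We identify $\mathbb R/U$ with its image in $V$. For $\mathbb Q$-subspaces $B,B'\subseteq\mathbb R/U$, their real spans satisfy $\dim_{\mathbb R}\mathbb RB=\dim_{\mathbb Q}B$ and $\mathbb RB\cap\mathbb RB'=\mathbb R(B\cap B')$.

**Definition A.1.** A *frame* consists of a field $K\subseteq\mathbb R$, a $\mathbb Q$-subspace $U\subseteq K$ with $e^U\subseteq K$, and a derivation $D:\mathbb R\to V$ such that $DK=0$ and

$$De^a=e^a(Da+[a])\qquad\text{for all }a\in\mathbb R.$$

In a frame, $D$ is well defined on $\mathbb R/U$, and

$$D\tanh p=(1-\tanh^2p)(Dp+[p]).\tag{1}$$

**Lemma 2.**

* *(a) Let $w$ be generic over $S$, and let $C$ be the common kernel of $\partial_1,\dots,\partial_p$. There is a frame with $U=C$ and $K=C(w)$.*
* *(b) Under Schanuel's conjecture, there is a frame with $U=0$ and $K$ the field of real algebraic numbers.*

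*Proof.* (a) The field $C$ contains $S$ and is closed under $\exp$. By Lemma 1, the linear map $\iota:V\to\Omega_{\mathbb R/C}$ with $\iota[a]=\omega(a)$ is injective. Pairing with the $\partial_i$ shows that its image meets the span of the $dw_j$ trivially. Choose a linear left inverse $\rho$ of $\iota$ that kills every $dw_j$, and set $D=\rho\circ d$.

(b) By the same construction, it suffices to prove that $\iota:V\to\Omega_{\mathbb R/\mathbb Q}$ is injective. Let $X\subset\mathbb R$ be a finite-dimensional $\mathbb Q$-space and let $F=\mathbb Q(X,e^X)$. Let $r$ be the rank of $\omega(X)$ in $\Omega_{F/\mathbb Q}$. Let $\Delta$ be the space of derivations of $F$ annihilating $\omega(X)$, let $C$ be its common kernel, and put $X'=X\cap C$.

Computing $\dim\Delta$ over $\mathbb Q$, and then over $C$ using Lemma 1, gives

$$\operatorname{trdeg}F-r=\operatorname{trdeg}(F/C)-\dim(X/X').$$

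The field $C$ contains $X'$ and $e^{X'}$, so the conjecture gives $\operatorname{trdeg}C\ge\dim X'$. Hence $r\ge\dim X$. The rank is unchanged on passing to $\Omega_{\mathbb R/\mathbb Q}$. ∎

## B The Lower Bound Method

Fix a frame throughout this appendix.

### B.1 What a Model Can Simulate

**Definition B.1.** A list $\mathbf y$ of reals is *$(L,P)$-shallow* if there are $\mathbb Q$-subspaces $0=B_0\subseteq\dots\subseteq B_L\subseteq\mathbb R/U$ and $\eta_1,\dots,\eta_L\in\{0,1\}$ such that:

1. for $1\le\ell\le L$, the vectors $Db+\eta_\ell b$ with $b\in B_\ell$ span at most $P$ dimensions modulo $\mathbb RB_{\ell-1}$;
2. the vectors $Dy_i$ span at most $P$ dimensions modulo $\mathbb RB_L$.

**Lemma 3.** *If a model with $P$ parameters and exponential depth $L$ simulates $\mathbf y$, then $\mathbf y$ is $(L,P)$-shallow.*

*Proof.* Simulation is a first-order statement in $\mathbb R_{\exp}$ with parameters $\mathbf y$, so it also holds in $\mathbb T$. Taking $\epsilon$ infinitesimal gives $\theta\in\mathbb T^P$ such that $\Phi(\theta)-\mathbf y$ is infinitesimal.

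**The rounds.** Let $F_\ell$ be the algebraic closure in $\mathbb T$ of $\mathbb Q(\theta,\mathbf e_1,\dots,\mathbf e_\ell)$. A semialgebraic map defined over $\mathbb Q$ takes values algebraic over its arguments. Hence the inputs to round $\ell$ lie in $F_{\ell-1}$, and the outputs of $\Phi$ lie in $F_L$.

The *exponent* of an exp gate is its input, and that of a log gate is its output. Let $X_\ell$ be the $\mathbb Q$-span of the exponents in rounds $1,\dots,\ell$. Both $X_\ell$ and $\exp X_\ell$ lie in $F_\ell$. Moreover, $X_\ell\subseteq F_{\ell-1}$ if round $\ell$ applies exp, and $\exp X_\ell\subseteq F_{\ell-1}$ if it applies log.

**Extending the derivation.** Let $\Lambda=\mathbb R\otimes_{\mathbb Q}\mathfrak M$, and write $\langle\mathfrak m\rangle=1\otimes\mathfrak m$. Define $\mathbf D:\mathbb H\to(V\oplus\Lambda)((\mathfrak M))$ by

$$\mathbf D\sum f_{\mathfrak m}\mathfrak m=\sum\big(Df_{\mathfrak m}+f_{\mathfrak m}\langle\mathfrak m\rangle\big)\mathfrak m.$$

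This is a derivation that commutes with Hahn summation. Therefore

$$\mathbf La:=\frac{\mathbf D\exp a}{\exp a}=\langle\mathfrak m(a)\rangle+Da_0+[a_0]+\mathbf Da_\prec .\tag{2}$$

Call $a$ *trivial* if it is bounded and $a_0\in U$. For trivial $a$, equation (2) gives $\mathbf La=\mathbf Da$.

**Counting dimensions.** Let $\mathcal S_\ell$ be the $\mathbb H$-span of $\mathbf DF_\ell$. Let $n_\ell$ be the dimension of $X_\ell$ modulo its trivial elements. We claim that $\dim\mathcal S_\ell\le P+n_\ell$. This holds for $\ell=0$.

For $\ell\ge1$, the space $\mathcal S_\ell$ is spanned by $\mathcal S_{\ell-1}$, $\mathbf DX_\ell$ and $\mathbf LX_\ell$. One of the $\mathbb Q$-linear maps $\mathbf D,\mathbf L$ sends $X_\ell$ into $\mathcal S_{\ell-1}$. Modulo $\mathcal S_{\ell-1}$, the other vanishes on $X_{\ell-1}$ and on the trivial elements of $X_\ell$. It thus adds at most $n_\ell-n_{\ell-1}$ dimensions, which proves the claim.

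**Taking constant terms.** Let $S_\ell\subseteq V\oplus\Lambda$ consist of the constant terms of those elements of $\mathcal S_\ell$ that contain no infinite monomial. Such elements are $\mathbb H$-independent whenever their constant terms are $\mathbb R$-independent. To see this, divide a relation by its largest coefficient and take constant terms. Hence $\dim S_\ell\le P+n_\ell$.

The space $S_\ell$ contains $Df_0$ for every bounded $f\in F_\ell$. By (2), it also contains $\langle\mathfrak m(a)\rangle+Da_0+[a_0]$ for every $a\in X_\ell$. Put

$$B_\ell=\{[a_0]:a\in X_\ell\text{ bounded}\}.$$

Subtracting these two kinds of vectors shows that $\mathbb RB_\ell\subseteq S_\ell\cap V$. The projection of $S_\ell$ to $\Lambda$ has dimension at least $\dim\mathfrak m(X_\ell)=n_\ell-\dim B_\ell$. Consequently

$$\dim\,(S_\ell\cap V)/\mathbb RB_\ell\le P.\tag{3}$$

Now let $b=[a_0]\in B_\ell$, with $a\in X_\ell$ bounded. In an exp round, $a\in F_{\ell-1}$, so $Db\in S_{\ell-1}\cap V$. In a log round, $\exp a\in F_{\ell-1}$, so $Db+b\in S_{\ell-1}\cap V$. Finally, $y_i$ is the constant term of the bounded element $\Phi_i(\theta)\in F_L$, so $Dy_i\in S_L\cap V$. Both conditions of Definition B.1 follow from (3). ∎

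### B.2 Independence of Tanh Values

Let $\mathcal M$ be the smallest $K$-subspace of $\mathbb R$ that contains $1$ and is closed under tanh.

**Lemma 4.** *Let $p_1,\dots,p_m\in\mathcal M$ be distinct up to sign, and let $c_1,\dots,c_m\in K\setminus\{0\}$. Let $\lambda:\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear, zero on $U$, and nonzero on some $p_j$. Then*

$$\sum_j c_j\tanh p_j\notin K\qquad\text{and}\qquad\sum_j c_j\lambda(p_j)(1-\tanh^2p_j)\neq0.$$

*Proof.* Enlarge $\{p_j\}$ to a finite set $\Pi\subset\mathcal M$ in which every element is a $K$-linear combination of $1$ and $\tanh\Pi$. Choose $a_1,\dots,a_r$ in the $\mathbb Q$-span of $\Pi$, independent modulo $U$, such that $2\Pi\subseteq U+\sum\mathbb Za_i$. Put $E_i=e^{a_i}$.

For $p\in\Pi$, the number $e^{2p}$ is an element of $K$ times a Laurent monomial in the $E_i$. It follows that every $a_i$ lies in $K(E_1,\dots,E_r)$. The real span of $D\,K(E_1,\dots,E_r)$ therefore contains the $r$ independent vectors $[a_i]=DE_i/E_i-Da_i$. So the $E_i$ are algebraically independent over $K$.

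If either conclusion failed, we would obtain an identity of rational functions in the $E_i$ over $K$. It would persist under $E_i\mapsto E_ie^{\lambda(a_i)s}$, which replaces $p_j$ by $p_j+\lambda(p_j)s$. The corresponding sum would then be constant in $s\in\mathbb C$.

Change signs so that all $\lambda(p_j)\ge0$, and choose $j$ with $\lambda(p_j)$ maximal. At $s=(-p_j+i\pi/2)/\lambda(p_j)$, the $j$th term has a pole. The $k$th term has a pole there only if $\lambda(p_k)=\lambda(p_j)$ and $p_k=p_j$. So the sum is not constant, a contradiction. ∎

An *atom* is a number $z=\tanh p_z$ with $p_z\in\mathcal M\setminus U$. We regard $z$ and $-z$ as the same atom. By Lemma 4, the atoms together with $1$ form a $K$-basis of $\mathcal M$.

The *parents* of $z$ are the atoms occurring in $p_z$. Since $\mathcal M$ is generated from $K$ in stages and expansions are unique, this defines an acyclic graph in which each atom has finitely many ancestors. The *cone* of $f\in\mathcal M$ consists of the atoms occurring in $f$ and all their ancestors.

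### B.3 Private Paths

**Lemma 5.** *Let $y_1,\dots,y_m\in\mathcal M$ be $(L,P)$-shallow. Suppose there are atoms $s_1,\dots,s_m$ such that:*

* *a path with at least $L+1$ edges leads from $s_i$ to an atom occurring in $y_i$;*
* *$s_i$ is not in the cone of $y_k$ for any $k\ne i$.*

*Then $m\le(L+1)P$.*

*Proof.* Let $Z$ be the union of the cones of the $y_i$. By the second assumption, an atom $z\in Z$ is reachable from at most one $s_i$. If it is, give it *rank* $(j,i)$, where $j\ge0$ is the length of a longest path from $s_i$ to $z$. Order ranks lexicographically. Call the remaining atoms of $Z$ *basic*, and place them below all ranks.

For a rank $\rho$, let $G_\rho$ be the image in $\mathbb R/U$ of the $K$-span of $1$, the basic atoms, and the atoms of rank at most $\rho$. Define $G_\rho^-$ in the same way with ranks below $\rho$. A vector of $V$ *leads at* $\rho$ if it lies in $\mathbb RG_\rho\setminus\mathbb RG_\rho^-$.

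**Claim.** Let $f=c_0+\sum_{z\in Z}c_zz$, with coefficients in $K$, and suppose $[f]$ leads at $(j,i)$. Then $Df\in\mathbb RG^-_{(j,i)}$. If $j\ge1$, then $Df$ leads at $(j-1,i)$.

By (1) and induction, $Dz$ is a real combination of the vectors $[p_{z'}]$ with $z'$ in the cone of $z$. These $p_{z'}$ involve only proper ancestors of $z$, which are basic or have smaller rank than $z$. This proves the first assertion.

Now let $j\ge1$ and $\rho=(j-1,i)$. Every $z$ occurring in $f$ has $[p_z]\in G_\rho$, and hence $Dp_z\in\mathbb RG_\rho^-$. Therefore $Df\in\mathbb RG_\rho$, and

$$Df\equiv\sum_z c_z(1-z^2)[p_z]\pmod{\mathbb RG_\rho^-}.$$

Some $z$ occurring in $f$ has a parent of rank $\rho$, so $[p_z]\notin G_\rho^-$. Choose a $\mathbb Q$-linear $\lambda:\mathbb R/U\to\mathbb Q$ that vanishes on $G_\rho^-$ but not on this $[p_z]$, and extend it linearly to $V$. Lemma 4 gives $\lambda(Df)\ne0$, which proves the claim.

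**Descending through the rounds.** Let $\Gamma_\ell$ be the set of ranks at which some vector of $\mathbb RB_\ell$ leads. Because $\mathbb RB_\ell\cap\mathbb RG=\mathbb R(B_\ell\cap G)$, each rank in $\Gamma_\ell$ is attained by an element of $B_\ell$.

Suppose some vectors lead at distinct ranks and span at most $P$ dimensions modulo $\mathbb RB_\ell$. Then all but $P$ of those ranks lie in $\Gamma_\ell$. Indeed, any $P+1$ of the vectors have a nontrivial combination in $\mathbb RB_\ell$, and it leads at one of their ranks.

Call $i$ *alive at $\ell$* if $(j,i)\in\Gamma_\ell$ for some $j\ge\ell$. By the claim, $Dy_i$ leads at some $(j,i)$ with $j\ge L$. So all but $P$ indices are alive at $L$.

If $i$ is alive at $\ell\ge1$, choose $b\in B_\ell$ leading at some $(j,i)$ with $j\ge\ell$. By the claim, $Db+\eta_\ell b$ leads at $(j-1,i)$ or $(j,i)$. So all but $P$ of the indices alive at $\ell$ are alive at $\ell-1$. No index is alive at $0$, since $B_0=0$. Hence $m\le(L+1)P$. ∎

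## C Simulating Tanh Automata over Sequences

### C.1 Proof of Theorem 1

Use Lemma 2(a) with $w=\gamma$ and $S$ the entries of $\mathcal A$, or Lemma 2(b), according to the case in Definition 2.2.

**Types.** We first show by induction that, for $u\neq\varepsilon$, every coordinate of $\mathbf h_u$ is zero or an atom. Each preactivation has the form $\beta\gamma+\sum c_zz$, with coefficients in the field generated by the entries of $\mathcal A$. In either frame, such a number lies in $U$ only if it is zero. This gives the induction step.

The *type* of $u\ne\varepsilon$ records which coordinates of $\mathbf h_u$ vanish, which are equal and which are opposite. There are at most $(2n+1)^n$ types. We give $\varepsilon$ a type of its own.

Given the type of $u$, collect equal atoms in each coordinate of $\mathbf A^\sigma\mathbf h_u+\gamma\mathbf b^\sigma$. This produces a *reduced form*

$$\beta\gamma+\sum_j c_jh_{u,j},$$

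where the $h_{u,j}$ are distinct atoms and all $c_j\neq0$. For $u=\varepsilon$, only the first term is present. The coefficients and indices depend only on the type of $u$ and on $\sigma$.

By Lemma 4, a preactivation vanishes, or two agree up to sign, exactly when their reduced forms do. The type of $u\sigma$ is therefore determined by the type of $u$ and by $\sigma$. So types are computed by a DFA. This DFA is the same for all admissible gains, and it can be constructed effectively when the entries of $\mathcal A$ are algebraic.

**Many states give many ancestors.** Fix $t\le T$ and put $k=L+1$. If $t\le k$, there are at most $|\Sigma|^k$ states at time $t$, as required. So assume $t>k$. Let $Y$ be the set of atoms from which a path with exactly $k$ edges leads to a coordinate of some $\mathbf h_u$ with $|u|=t$.

Write $u=u'v$ with $|v|=k$. Fix $v$ and the type of $u'$. This fixes all reduced forms along $v$. Substituting them into one another expresses $\mathbf h_u$ as a fixed function of certain coordinates of $\mathbf h_{u'}$. Each coordinate that appears is, up to sign, an element of $Y$. Hence

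$$|\{\mathbf h_u:|u|=t\}|\le|\Sigma|^k(2n+1)^n(2|Y|+1)^n.\tag{4}$$

**Many ancestors give many private paths.** For each $s\in Y$, choose a coordinate $y_s$ at time $t$ that is reached from $s$ by $k$ edges. The parents of a coordinate are coordinates at the previous time, so the cone of $y_s$ has at most $nT$ atoms.

Join distinct $s,s'\in Y$ if $s$ lies in the cone of $y_{s'}$, or $s'$ in the cone of $y_s$. This graph has at most $nT|Y|$ edges. By Turán's theorem, it has an independent set of size at least $|Y|/(2nT+1)$.

The corresponding $y_s$ are among the simulated outputs, so Lemmas 3 and 5 apply to them. They give

$$|Y|\le(2nT+1)(L+1)P\le3nT^2P.$$

Substituting in (4), with $2n+1\le3n$ and $2|Y|+1\le7nT^2P$, proves the theorem. ∎

### C.2 Proof of Theorem 2

**Equality of states is regular.** Run two copies of $\mathcal A$ side by side. This is a tanh automaton of dimension $2n$ over $\Sigma\times\Sigma$, with the same admissible gain. Its type determines whether the two halves agree. Hence

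$$\{(u,u'):|u|=|u'|,\ \mathbf h_u=\mathbf h_{u'}\}$$

is a regular language over $\Sigma\times\Sigma$.

Let $r(u)$ be the lexicographically least word of length $|u|$ with the same state as $u$. Regular languages are closed under Boolean operations and projections, and lexicographic order is regular. So the graph of $r$ and its image $R$ are both regular. The number of words of length $t$ in $R$ equals the number of states at time $t$.

A regular language has either polynomial or exponential growth, and one can decide which (see Gawrychowski et al., 2010). Thus $N(T)\le T^{O(1)}$, or $N(T)\ge2^{\Omega(T)}$ for all large $T$. Independence from the gain and decidability follow from the corresponding properties of the type DFA.

**Polynomial growth.** Identify $\Sigma$ with the digits $1,\dots,d$. Let $\varphi(u)$ be the integer whose base-$d$ digits are $r(u)$. Then $\varphi(u)$ determines $r(u)$, and hence $\mathbf h_u$.

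We claim that a WFA computes $\varphi$. Take a DFA for the graph of $r$. For each of its states $q$, let $c_q(u)$ count the words $u'$ such that $(u,u')$ leads to $q$. Let $s_q(u)$ be the sum of their base-$d$ values. On reading $\sigma$, each transition from $q$ to $q'$ labeled $(\sigma,\tau)$ contributes $c_q$ to the new $c_{q'}$, and $d\,s_q+\tau c_q$ to the new $s_{q'}$. These updates are linear, and $\varphi$ is the sum of $s_q$ over the accepting states.

By Theorem 2 of Rizvi et al. (2024), a transformer with $O(\log T)$ layers simulates this WFA. On nonempty words of length at most $T$, the function $\varphi$ takes at most $T\,N(T)$ values. A tanh layer with at most $nT\,N(T)$ units can interpolate the map $\varphi(u)\mapsto\mathbf h_u$ exactly (Pinkus, 1999, Theorem 5.1). Append this layer to the last MLP. It is continuous, so the resulting transformer simulates $\mathcal A$.

**Exponential growth.** Theorem 1 gives $(L+1)\log|\Sigma|+n\log P=\Omega(T)$. If $P=2^{o(T)}$, then $L=\Omega(T)$, and so the number of layers is $\Omega(T)$.

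For the upper bound, each position stores its symbol and a vector. Every layer fetches the vector of the preceding position, using $\gamma\boldsymbol\alpha$ at the first position, and applies one transition. Position $t$ is correct after $t$ layers. Softmax attention approximates this shift as in Rizvi et al. A transition is a quadratic polynomial in the vector and the one-hot symbol, followed by tanh. An MLP with two hidden layers of fixed width approximates it arbitrarily well on compact sets (Chong, 2020, Theorem 3.1). ∎

**The counting automaton.** With a tanh added, it starts at $(a,b)=(0,\gamma)$, and by symmetry we may take $\gamma>0$. It maps $(a,b)$ to $\tanh(a+b,b)$ on symbol $0$, and to $\tanh(a,b)$ on symbol $1$. After the prefix $00$ we always have $a>b>0$, and $b$ depends only on the length. Two such words with different last symbols cannot reach the same state, since $a+b=a'$ would be a linear relation among atoms. By induction, $N(T)\ge2^{T-2}$.

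## D Gated Networks and Trees

Both remaining proofs use the following consequence of Lemma 5.

**Lemma 6.** *Consider a finite rooted tree with all leaves at depth $H$. Attach $z_v=\tanh p_v$ to each non-root node $v$. Let $f_v$ be a $K$-linear combination of $z_v$ and the values at its non-root ancestors, with a nonzero coefficient on $z_v$. Suppose that:*

* *at depth $1$, the $p_v$ lie in $K\setminus U$ and are distinct up to sign;*
* *if $v$ has a non-root parent $u$, then $p_v=f_u+c_v$, where the $c_v\in K$ are distinct among siblings.*

*If the values $f_v$ at the leaves are $(L,P)$-shallow and $L+1<H$, then there are at most $(L+1)P$ nodes at depth $H-L-1$.*

*Proof.* We show by induction on depth that the $z_v$ are distinct atoms. This is clear at depth $1$. For a deeper $v$, the deepest atom occurring in $p_v$ is the one at its parent. So $p_v\notin U$, and an equality $p_v=\pm p_{v'}$ forces $v$ and $v'$ to have the same parent. The sign must then be positive, so $c_v=c_{v'}$ and $v=v'$.

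For each node at depth $H-L-1$, choose one leaf below it. The cone of that leaf's value lies on its own branch. Lemma 5 now applies. ∎

### D.1 Proof of Theorem 3

Let $\operatorname{sig}$ be the logistic function. Each gate below has the form $\operatorname{sig}(\mathbf W_\bullet\mathbf h+\mathbf b_\bullet^x)$, where $x$ is the current symbol. A GRU has gates $\mathbf z,\mathbf r$ and update

$$\mathbf h'=(1-\mathbf z)\odot\mathbf h+\mathbf z\odot\tanh(\mathbf W(\mathbf r\odot\mathbf h)+\mathbf b^x).$$

An LSTM has gates $\mathbf f,\mathbf i,\mathbf o$ and update

$$\mathbf c'=\mathbf f\odot\mathbf c+\mathbf i\odot\tanh(\mathbf W\mathbf h+\mathbf b^x),\qquad\mathbf h'=\mathbf o\odot\tanh\mathbf c'.$$

Let $w\in\mathbb R^p$ list the weights and biases, and assume that $w$ is generic. Call two of the symbols $0$ and $1$. For $u\in\{0,1\}^T$, let $y_u(w)$ be the first coordinate of $\mathbf h_u$. By Lemma 3, these numbers are $(L,P)$-shallow in the frame of Lemma 2(a). We transfer this property to a special choice of weights.

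**Shallowness as a rank condition.** Write every sigmoid and tanh in these computations with one exponential. Index the exponentials by a finite set $G$, and let $a_g(w)$ be their exponents. Perturb each $e^{a_g}$ to $e^{a_g+s_g}$. Let $J_g(w)$ and $Y_u(w)$ be the gradients of $a_g$ and $y_u$ with respect to $s\in\mathbb R^G$, at $s=0$. They are analytic on $\mathbb R^p$ and definable without parameters.

In any frame with $w\in K^p$, define $\pi:\mathbb R^G\to V$ by $\pi(q)=\sum q_g[a_g(w)]$. The chain rule gives

$$Da_g=\pi(J_g),\qquad Dy_u=\pi(Y_u).\tag{5}$$

At our generic $w$, put $Q_\ell=\{q\in\mathbb Q^G:\pi(q)\in B_\ell\}$. Then $\pi^{-1}(\mathbb RB_\ell)=\mathbb RQ_\ell$, so shallowness gives:

* the vectors $\sum q_gJ_g(w)+\eta_\ell q$ with $q\in Q_\ell$ span at most $P$ dimensions modulo $\mathbb RQ_{\ell-1}$;
* the vectors $Y_u(w)$ span at most $P$ dimensions modulo $\mathbb RQ_L$.

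These conditions say that certain definable analytic minors vanish. Since $w$ is generic, they hold on all of $\mathbb R^p$.

For $q\in Q_0$, the number $\sum q_ga_g(w)$ lies in $C$, so the partial derivatives of $\sum q_ga_g$ vanish at $w$. By genericity, this function is constant on $\mathbb R^p$. Its value is its value at the origin, which is built from rationals by field operations and $\exp$.

**Specialization.** Let $\gamma$ be a generic real, with the frame of Lemma 2(a). Define $w'$ by $W_{11}=2$, $b_1^x=\gamma(1+x)$ for $x\in\{0,1\}$, and all other weights zero. Let $\pi'$ be the corresponding map. The constants just described lie in the space $U$ of this frame, so $\pi'(Q_0)=0$. By (5), the spaces $\pi'(Q_\ell)$ show that the numbers $y_u(w')$ are $(L,P)$-shallow.

At $w'$, every gate equals $1/2$. The first coordinate of the GRU obeys

$$h'=\tfrac12h+\tfrac12\tanh(h+\gamma(1+x)),$$

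and that of the LSTM obeys

$$c'=\tfrac12c+\tfrac12\tanh(2h+\gamma(1+x)),\qquad h'=\tfrac12\tanh c'.$$

Both fit Lemma 6, up to a constant factor on the outputs. The GRU gives a binary tree of height $T$. The LSTM gives a tree of height $2T$ that branches at every other level. If $L+1<T$, either tree has at least $2^{T-L-1}$ nodes at distance $L+1$ above the leaves. Hence $2^{T-L-1}\le TP$. If $L+1\ge T$, the bound is immediate. ∎

### D.2 Proof of Theorem 4

Use the frame of Lemma 2(a) for $\gamma$. Label a deepest leaf $\star$, and allow only the labels $0$ and $1$ elsewhere. Let $m_1,\dots,m_H$ be the numbers of leaves in the sibling subtrees met on the way from $\star$ to the root.

The values of these subtrees lie in $C$, because $C$ is a field closed under $\exp$. Switching their leaves from $0$ to $1$ one at a time strictly increases the value. The $j$th subtree therefore takes at least $m_j+1$ distinct values.

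Along the path, the state starts at $\gamma$ and is updated by $z\mapsto\tanh(z+c)$, where $c$ is the value of the sibling subtree. These choices form a tree as in Lemma 6, with $m_j+1$ branches at level $j$. The condition at depth $1$ holds because $\gamma\notin C$.

Put $d=H-L-1$. If $d\le0$, both bounds are immediate. Otherwise, Lemmas 3 and 6 give

$$\prod_{j=1}^d(m_j+1)\le(L+1)P\le HP.$$

Since $m_j\ge1$, we get $d\le\log_2(HP)$. In a complete tree $m_j=2^{j-1}$, so $d(d-1)/2\le\log_2(HP)$, and therefore $d\le1+\sqrt{2\log_2(HP)}$. ∎
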